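# Convergence rates of data augmentation for models based on rejection sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sampler of Rao, Lin and Dunson, which imputes the proposals discarded by a rejection sampler. Their convergence theorem guarantees a spectral gap that is exponentially small in the number $n$ of observations. We improve this bound for every model, and remove its dependence on $n$ for exponential families with log-concave priors on bounded sets. There the worst rate over all datasets is exactly the largest fraction of missing information, and the chain mixes in $O(\log n)$ steps from any start. For a normal mean under arbitrary truncation, with smallest acceptance probability $R$, the gap is at least $R^3/2$ in every dimension and the mixing time is $O(R^{-3}\log n)$. Both orders are sharp. We also treat the case $R=0$, and show that the chain for the Gaussian process density model has a spectral gap although it need not be uniformly ergodic.

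## 1 Introduction

Data produced by a rejection sampler often have a likelihood whose normalization constant cannot be evaluated. Rao, Lin and Dunson (2016) avoid this constant by restoring the rejected proposals, and alternately sampling these and the parameter. They prove that the resulting Markov chain is uniformly ergodic with rate

$$\rho=1-\left\{\frac{b_f}{B_f(\beta+R^{-1})}\right\}^n. \tag{1}$$

Here $b_f$ and $B_f$ bound the unnormalized density below and above, $\beta>0$ involves similar bounds on the proposal density, and $R>0$ is the smallest acceptance probability.

The guarantee in (1) deteriorates exponentially with $n$, and its authors read it as showing that larger samples slow the chain down. Its assumptions also exclude normal proposals and Gaussian process models. They leave the mixing rates in their applications as an open problem.

We show that exponential slowing is possible under their assumptions, but does not occur for regular exponential families. For these we find the best rate that holds for all sample sizes and all datasets. We then replace the assumption $R>0$ by a condition on the posterior tail of the acceptance probability.

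Truncation gives the most explicit results. For normal data the factor $R^n$ in (1) can be replaced by a constant times $R^3$ when the mean is unknown, and by a constant times $R^5$ when the covariance is unknown too. These bounds hold for every truncation set in every dimension, and neither exponent can be lowered.

## 2 Rejection sampling

Let $p(x\mid\theta)=f(x,\theta)/Z(\theta)$, and let $q(x\mid\theta)\ge f(x,\theta)/M$ be a proposal density, where $M$ may depend on $\theta\in\Theta$. All spaces are standard Borel. Put

$$a(\theta)=Z(\theta)/M,\qquad r_\theta(y)=q(y\mid\theta)-f(y,\theta)/M,\qquad R=\inf_\Theta a .$$

Thus $a$ is the acceptance probability, and $\int r_\theta=1-a(\theta)$. Running the sampler until $n$ acceptances gives independent batches $\mathcal Y=(\mathcal Y_1,\dots,\mathcal Y_n)$ of rejected proposals. Their law $P_\theta$ has density

$$p(\mathcal Y\mid\theta)=a(\theta)^n\prod_{y\in\mathcal Y}r_\theta(y). \tag{2}$$

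We write $N=n+|\mathcal Y|$ for the number of proposals, and $E_\theta$, $\mathrm{var}_\theta$ and $\mathrm{sd}_\theta$ for moments under $P_\theta$. The following proposition limits how well $\mathcal Y$ can separate two parameter values. All proofs are in the appendix.

**Proposition 1.** *For any bounded function $h(\mathcal Y)$,*

$$|E_\theta h-E_{\theta'}h|\le\left[\frac{1-\int(r_\theta r_{\theta'})^{1/2}}{\{a(\theta)a(\theta')\}^{1/2}}\right]^n(\mathrm{sd}_\theta h+\mathrm{sd}_{\theta'}h).$$

*If $q(\cdot\mid\theta)=q(\cdot\mid\theta')$, the numerator is at most $a(\theta)+a(\theta')$.*

## 3 Bayesian inference

### 3.1 The data augmentation chain

Let $\pi$ be the posterior given $X=(x_1,\dots,x_n)$. One iteration draws $\mathcal Y$ from $P_\theta$, and then draws a new parameter from $p(d\theta\mid\mathcal Y,X)\propto p(\mathcal Y\mid\theta)\pi(d\theta)$. Like Rao et al. (2016) in their theorem, we take the second draw to be exact. We call the transition kernel $k$. Moments without a subscript refer to the joint law $\pi(d\theta)P_\theta(d\mathcal Y)$.

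### 3.2 Related work

Imputing rejected proposals goes back at least to Adams et al. (2009). We know of no improvement of (1) for this sampler. Sudyanti and Rao (2018) cap the number of rejections, which gives an approximate algorithm. Wang (2020) studies geometric ergodicity of the competing exchange algorithm.

The fraction of missing information governs the EM algorithm (Dempster et al., 1977), and also data augmentation under a Gaussian approximation (Sahu and Roberts, 1999). Kamatani (2014) and Ascolani and Zanella (2024) give rigorous large-sample results. These concern random data and good initial distributions, and do not bound the spectral gap. Rosenthal (1993) treats data augmentation on finite sample spaces. Our upper bounds hold at each $n$ and for each dataset.

Non-asymptotic bounds are known for Gibbs samplers with log-concave joint densities (Ascolani et al., 2024), and for several regression models (Lee and Zhang, 2024; Ascolani and Zanella, 2025). They do not cover (2), which has random dimension and can have an arbitrary support.

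Closest in method is work on the proximal sampler, whose auxiliary variable is a Gaussian observation (Chen et al., 2022) or a sum of a fixed number of exponential-family observations (Gu et al., 2026). Our variance bound extends theirs to the law (2). Tracking entropy while observations are revealed is the localization method of Chen and Eldan (2022). In our setting the observations are censored, and their number is random and depends on $\theta$. Other borrowed tools are credited where they are used.

## 4 Convergence properties

Let $\Delta(m)=\sup_\theta\|k^m(\cdot\mid\theta)-\pi\|_1$. The chain is uniformly ergodic with rate $\rho<1$ if $\Delta(m)\le C\rho^m$ for some $C$ and all $m\ge1$. The mixing time $\tau(\epsilon)$ is the first $m$ with $\Delta(m)\le\epsilon$.

The operator $k$ is self-adjoint and positive on $L^2(\pi)$. Its norm on mean-zero functions is (Liu et al., 1994)

$$\rho_2=\sup_h\frac{\mathrm{var}(E_\theta h)}{\mathrm{var}(E_\theta h)+E(\mathrm{var}_\theta h)}, \tag{3}$$

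where $h(\mathcal Y)$ ranges over square-integrable functions, or equivalently over bounded ones. The spectral gap is $1-\rho_2$. Every uniform rate satisfies $\rho\ge\rho_2$, because $\langle g,kg\rangle^m\le\langle g,k^mg\rangle=O(\rho^m)$ for bounded mean-zero $g$ of norm one.

We begin with what can be said without structure on the model.

**Proposition 2.** *Suppose $R>0$ and $r_\theta\ge\underline r\ge0$ for all $\theta$. Put $c_0=\int\underline r$ and $\delta=\{R/(1-c_0)\}^n$. Then $\Delta(m)\le2(1-\delta)^m$. For any $n$ and any $R,c_0>0$ with $R+c_0<1$, there are finite models with $f$, $q$ and $r_\theta$ strictly positive for which $\rho_2$ is arbitrarily close to $1-\delta$.*

Even $\underline r=0$ gives the rate $1-R^n$, which is strictly better than (1) and needs no bounds on $f$ or $q$. The second statement shows that further assumptions are needed to remove $n$ from the exponent.

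Let $\Theta$ be a bounded open convex subset of a Euclidean space, with a positive log-concave prior density. We assume the following on an open set containing the closure of $\Theta$.

**(A1)** $p(x\mid\theta)=p_0(x)\exp\{\theta^\top T(x)-\Lambda(\theta)\}$, and $I(\theta)=\nabla^2\Lambda(\theta)$ is positive definite.

**(A2)** The set $\{y:r_\theta(y)>0\}$ does not depend on $\theta$. On it, $\log r_\theta(y)$ is continuously differentiable in $\theta$ with $|\nabla\log r_\theta(y)|\le B(y)$, where $\sup_\theta\int e^{\epsilon B}r_\theta<\infty$ for some $\epsilon>0$.

The proposal need not be an exponential family, and $p(\theta\mid\mathcal Y,X)$ need not be log-concave. The Fisher information in one batch is

$$J(\theta)=\frac1a\left(\frac{\nabla a\nabla a^\top}{a}+\int\frac{\nabla r_\theta\nabla r_\theta^\top}{r_\theta}\right), \tag{4}$$

and the largest fraction of missing information is

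$$\rho_*=\sup_{\theta\in\Theta}\ \max_{v\ne0}\frac{v^\top J(\theta)v}{v^\top\{I(\theta)+J(\theta)\}v}.$$

**Theorem 3.** *Under these assumptions $\rho_*<1$, and the following hold.*

*(i) For every $n$ and $X$, the chain is uniformly ergodic with rate $\rho_*$.*

*(ii) No smaller rate has this property: $\sup_{n,X}\rho_2=\rho_*$.*

*(iii) There are $C<\infty$ and $\rho_1<1$, not depending on $n$, $X$ or the prior, such that $\Delta(m)\le Cn^{1/2}\rho_1^m$.*

More observations shorten the steps of the chain, but they shrink the posterior by the same factor. The constant multiplying $\rho_*^m$ in (i) may depend on the data. Part (iii) controls the constant as well, and gives $\tau(\epsilon)=O\{\log(n/\epsilon)\}$.

We now return to general models, possibly of infinite dimension, and allow $R=0$.

**Theorem 4.** *(i) Suppose $q(\cdot\mid\theta)$ depends on $\theta$ only through $\eta=\eta(\theta)$, and that for some $c\in(0,1)$, almost surely,*

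$$\pi(a\le ct\mid\eta)\le\tfrac14\,\pi(a\le t\mid\eta)\qquad(0<t\le1). \tag{5}$$

*Then $1-\rho_2\ge(c/2)^{2n}/21$.*

*(ii) In any model, $\rho_2<1$ implies $E(a^{-\epsilon})<\infty$ for some $\epsilon>0$.*

Condition (5) is weaker than $R>0$, since it holds whenever $c<R$. The two parts meet when the proposal is fixed and $\pi(a\le t)$ is regularly varying at zero. The chain then has a spectral gap if and only if the index of variation is positive.

The next three sections treat truncated normal data, the matrix Langevin distribution and the Gaussian process density model.

## 5 Truncated normal data

Suppose that $y\in\mathbb R^d$ is proposed from a normal distribution and accepted with probability $s(y)$, where $s$ is any measurable function. Truncation corresponds to an indicator function. We take a positive log-concave prior density on an open convex set $\Theta$ of natural parameters, and assume $0<R<1$.

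With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$\psi(a)=\int_{-z}^z x^2\varphi(x)\,dx,\qquad\text{where } 2\Phi(z)-1=a .$$

The ratio $\psi(a)/a$ increases to one. Also $\psi(a)\ge a^3/2$, and $\psi(a)=O(a^3)$ as $a\to0$.

**Theorem 5.** *(i) Let the proposal be $\mathcal N(\theta,\mathrm{Id})$. For all $n$, $d$, $s$, $X$ and all initial distributions $\nu$,*

$$\mathrm{KL}(\nu k\,\|\,\pi)\le\{1-\psi(R)/11\}\,\mathrm{KL}(\nu\,\|\,\pi).$$

*If $\Theta$ has finite diameter $D$, the chain is uniformly ergodic with rate $1-\psi(R)$, and*

$$\tau(\epsilon)\le2+\frac{11}{\psi(R)}\log_+\frac{nD^2}{R\epsilon^2}.$$

*(ii) Over such problems with a given $R$, the supremum of $\rho_2$ for bounded $\Theta$ is $1-\psi(R)$. For $R\le1/2$, there are a one-dimensional model and datasets with $\tau(1)\ge\log n/\{10\psi(R)\}$ for all large $n$.*

*(iii) Let both mean and covariance be unknown, and let $\Theta$ have compact closure in the natural parameter space. The chain is uniformly ergodic with rate $1-c_1R^5$, for a universal constant $c_1>0$. The exponent $5$ cannot be lowered.*

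For example, $R=1/2$ gives a gap of at least $0.07$ in (i), whereas the general bound $R^n$ gives $2^{-n}$. Part (iii) includes normal-inverse-Wishart priors with at least $d+2$ degrees of freedom, restricted to $\Theta$.

## 6 The matrix Langevin distribution

On the space of $d\times p$ orthonormal matrices, let $f(Y,\kappa)=\exp(\sum_j\kappa_jG_j^\top Y_j)$, where $G$ is a fixed orthonormal matrix and subscripts denote columns. Rao et al. (2016) use augmentation to update $\kappa$, with the rejection sampler of Hoff (2009). That sampler has

$$q(Y\mid\kappa)=\frac{f(Y,\kappa)}{\prod_j\omega_j(\kappa_ju_j)},\qquad M=\prod_j\omega_j(\kappa_j).$$

Here $u_j\in[0,1]$ is the length of the projection of $G_j$ orthogonal to $Y_1,\dots,Y_{j-1}$. The function $\omega_j$ is the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^{d-j+1}$.

**Corollary 6.** *Let $\Theta$ be open and convex, with compact closure in $(0,\infty)^p$ and a positive log-concave prior density. Then all conclusions of Theorem 3 hold for the chain on $\kappa$.*

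## 7 The Gaussian process density sampler

In the model of Adams et al. (2009), a proposal $y\in\mathbb R^d$ from $g_0(\cdot\mid\eta)$ is accepted with probability $\sigma\{w(y)\}$, where $\sigma$ is the logistic function. Given the hyperparameter $\eta$, we let $w$ be a measurable centred Gaussian process with continuous covariance kernel and variance at most $b^2$. The parameter is $\theta=(\eta,w)$, and $\eta$ may have any prior that gives a proper posterior.

**Corollary 7.** *For every dataset, (5) holds with $\log(1/c)=(4n+1)b^2+2b+3$, so the chain has a spectral gap. If $\eta$ is fixed and the kernel is everywhere positive, then $R=0$ and $\Delta(m)=2$ for all $m$.*

The second statement covers the squared-exponential kernel. For that kernel the chain converges geometrically from any initial distribution with a density in $L^2(\pi)$, but no uniform bound such as (1) can hold.

## 8 Discussion

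For regular exponential families, the convergence rate of data augmentation is controlled by the information in the rejected proposals, whatever the sample size. For normal data this becomes a sharp power of the acceptance probability.

Several questions remain. Our results assume an exact conditional update, and do not cover Hamiltonian updates. The gap in Corollary 7 decays quickly with $n$, and we do not claim that it is of the right order. We have also not treated truncated Dirichlet process mixtures.

## Appendix: Proofs

Write $\mathrm{Ent}(g)=E(g\log g)-Eg\log Eg$, and $\mathrm{Ent}_\theta$ for the same functional under $P_\theta$. If $\nu$ has density $g$ with respect to $\pi$, then $\nu k$ has density $E_\theta h$, where $h=E(g\mid\mathcal Y)$. Neither conditional expectation increases entropy. So if either contracts entropy by a factor $1-\gamma$, then $k$ contracts $\mathrm{KL}(\cdot\,\|\,\pi)$ by that factor. By truncation and lower semicontinuity, it suffices to check this on functions bounded away from zero and infinity.

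Such a contraction gives

$$\Delta(m)^2\le2(1-\gamma)^{m-1}\sup_{\theta,\theta'}\mathrm{KL}(P_\theta\,\|\,P_{\theta'}). \tag{6}$$

This follows from Pinsker's inequality, with data processing and convexity applied to the first step.

**Proof (of Proposition 1).** Let $p,p'$ be the densities (2) at $\theta,\theta'$, and let $A=\int(pp')^{1/2}$. Summing a geometric series in each batch gives

$$A=\left[\frac{\{a(\theta)a(\theta')\}^{1/2}}{1-\int(r_\theta r_{\theta'})^{1/2}}\right]^n .$$

Moreover,

$$A\,(E_\theta h-E_{\theta'}h)=\int(h-E_{\theta'}h)(pp')^{1/2}-\int(h-E_\theta h)(pp')^{1/2}.$$

The Cauchy–Schwarz inequality bounds the two terms by the two standard deviations; Nishiyama (2020) gives the sharp form of this step. For a common proposal $q$,

$$(r_\theta r_{\theta'})^{1/2}\ge\min(r_\theta,r_{\theta'})\ge r_\theta+r_{\theta'}-q,$$

and the right side integrates to $1-a(\theta)-a(\theta')$. ∎

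**Proof (of Proposition 2).** By (2), $p(\mathcal Y\mid\theta)\ge R^n\prod_{y\in\mathcal Y}\underline r(y)$. The right side is free of $\theta$ and has total mass $\delta$. Hence $k(\cdot\mid\theta)$ dominates a fixed measure of mass $\delta$, and Doeblin's bound applies.

For sharpness, take the sample space $\{0,1,2\}$, $\Theta=\{1,2\}$ and $M=1$. Let $f=R\,p(\cdot\mid\theta)$ for any positive probability vectors $p(\cdot\mid\theta)$, and set

$$r_\theta=c_0(1-2\epsilon,\epsilon,\epsilon)+(1-R-c_0)1_{\{\theta\}},\qquad q=f+r_\theta .$$

When $\epsilon=0$, any nonzero rejection reveals $\theta$. With probability $\delta$ there is none, and then (2) is the same for both parameter values. Thus $k=\delta\pi+(1-\delta)\mathrm{Id}$ and $\rho_2=1-\delta$. The $2\times2$ matrix $k$ is continuous in $\epsilon$, and small $\epsilon>0$ gives the required models. ∎

**Proof (of Theorem 3).**

*Regularity.* By (A2), $a=1-\int r_\theta$ is continuously differentiable near the closure of $\Theta$. It is positive, so $R>0$. At every $\theta\in\Theta$, the score $S_\theta$ of the batch $\mathcal Y_1$ is bounded in norm by

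$$H=\sup_\Theta|\nabla\log a|+\sum_{y\in\mathcal Y_1}B(y).$$

By convexity of the exponential, some $\epsilon'>0$ has $\int(e^{\epsilon'B}-1)r_\theta\le R/2$ for all $\theta$. Then

$$E_\theta\exp\Big\{\epsilon'\sum_{y\in\mathcal Y_1}B(y)\Big\}=\frac{a(\theta)}{1-\int e^{\epsilon'B}r_\theta}\le2 .$$

The likelihood ratio of one batch between $\theta'$ and $\theta$ is at most $e^{|\theta-\theta'|H}$. Dominated convergence therefore justifies the differentiations below, and the derivatives are continuous. In particular $E_\theta S_\theta=0$, and Wald's identity gives $E_\theta S_\theta S_\theta^\top=J(\theta)$. This matrix is bounded, so $\rho_*<1$. For some $C_1>0$ free of $n$, we also have

$$\log E_\theta e^{u^\top S_\theta}\le C_1|u|^2\quad(|u|\le\epsilon'/2),\qquad \mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le C_1n. \tag{7}$$

*Part (i).* Let $h$ be bounded and $g(\theta)=E_\theta h$. Then $\nabla g=E_\theta\{h\sum_iS_\theta(\mathcal Y_i)\}$, so

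$$(v^\top\nabla g)^2\le n\,v^\top Jv\ \mathrm{var}_\theta h\le\frac{\rho_*}{1-\rho_*}\,n\,v^\top Iv\ \mathrm{var}_\theta h . \tag{8}$$

We use the inequality of Brascamp and Lieb (1976). For a density proportional to $e^{-U-V}$ on a convex set, with $U$ convex and $\nabla^2V$ positive definite, it states that $\mathrm{var}(g)\le E\{\nabla g^\top(\nabla^2V)^{-1}\nabla g\}$. Taking $V=n\Lambda$ and using (8),

$$\mathrm{var}(g)\le\frac{\rho_*}{1-\rho_*}E(\mathrm{var}_\theta h).$$

By (3), $\rho_2\le\rho_*$.

If $\rho_*=0$, then $P_\theta$ is constant in $\theta$ and $\Delta(1)=0$. Otherwise take any $|g|\le1$, and put $g_m=k^mg-Eg$ and $o_m=\sup|g_m|$. We have $g_m=E_\theta h$ for some $|h|\le o_{m-1}$. By (8), $g_m$ has Lipschitz constant at most $Lo_{m-1}$, where $L=(n\sup\|J\|)^{1/2}$.

Since $\Theta$ is bounded and $\pi$ has a positive density, all balls of radius $\rho_*/(2L)$ centred in $\Theta$ have posterior mass at least some $p>0$. Average $g_m$ over such a ball and use $\|g_m\|_2\le\rho_*^m$ to obtain

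$$o_m\le p^{-1/2}\rho_*^m+\rho_*o_{m-1}/2 .$$

As $o_0\le2$, induction gives $o_m\le2p^{-1/2}\rho_*^m$. The same bound follows for $\Delta(m)$.

*Part (ii).* Fix $\theta_0\in\Theta$, $v\ne0$ and $\lambda>0$ with $Jv=\lambda Iv$, both matrices being evaluated at $\theta_0$. By the strong law, we can choose data whose maximum likelihood estimates $\hat\theta_n$ converge to $\theta_0$. The prior is bounded, continuous and positive, and $\Lambda$ is strongly convex on $\Theta$. Laplace's method then shows that $n^{1/2}(\theta-\hat\theta_n)$ converges in law under $\pi$ to $\mathcal N(0,I^{-1})$.

Take $h=n^{-1/2}\sum_iv^\top S_{\theta_0}(\mathcal Y_i)$. The function $\mathrm{var}_\theta h$ is bounded, continuous and free of $n$, so $E(\mathrm{var}_\theta h)\to v^\top Jv$. Also $E_\theta h=n^{1/2}u(\theta)$, where $u$ is continuously differentiable and $\nabla u(\theta_0)=Jv$. The delta method and lower semicontinuity of the variance give

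$$\liminf\mathrm{var}(E_\theta h)\ge v^\top JI^{-1}Jv=\lambda\,v^\top Jv .$$

By (3), $\liminf\rho_2\ge\lambda/(1+\lambda)$. Taking the supremum over $\theta_0$ and $\lambda$ proves (ii).

*Part (iii).* Let $D$ be the diameter of $\Theta$, and let $\mu>0$ bound the eigenvalues of $I$ from below. Take $h$ bounded away from zero and infinity, and put $g=E_\theta h$ and $\phi=\log g$. Following Bobkov and Ledoux (2000), define for $0<t<1$

$$\phi_t(z)=\sup\big\{\phi(x)-\tfrac12n\mu\,t(1-t)|x-y|^2:\ x,y\in\Theta,\ (1-t)x+ty=z\big\}.$$

Since $\pi$ is $n\mu$-strongly log-concave, the Prékopa–Leindler inequality gives $Ee^{\phi_t}\ge\{Ee^{\phi/(1-t)}\}^{1-t}$. Subtract $Eg$, divide by $t$ and let $t\to0$. The right side tends to $\mathrm{Ent}(g)$. On the left, $x=z+tv$ with $v=x-y$, and $\phi$ is Lipschitz and differentiable. Fatou's lemma yields

$$\mathrm{Ent}(g)\le E\Big[g\sup_{|v|\le D}\big\{v^\top\nabla\phi-\tfrac12n\mu|v|^2\big\}\Big]. \tag{9}$$

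For $|u|\le\epsilon'/2$, the variational formula for entropy and (7) give

$$u^\top\nabla\phi=E_\theta\Big\{\frac hg\sum_iu^\top S_\theta(\mathcal Y_i)\Big\}\le\frac{\mathrm{Ent}_\theta(h)}{g}+nC_1|u|^2 .$$

A sub-Gaussian form of this step is used for Gibbs samplers in arXiv:2612.29319. Put $u=\gamma v$, with $\gamma=\min\{\epsilon'/(2D),\mu/(2C_1)\}$. Then (9) gives

$$\gamma\,\mathrm{Ent}(g)\le E\,\mathrm{Ent}_\theta(h)=\mathrm{Ent}(h)-\mathrm{Ent}(g).$$

So entropy contracts by the factor $1/(1+\gamma)$, and (6) and (7) finish the proof. ∎

**Proof (of Theorem 4).**

*Part (i).* For $i\ge0$, let $B_i=\{c^{i+1}<a\le c^i\}$ and $p_i=\pi(B_i\mid\eta)$. By (5), $p_i\ge\frac34\pi(a\le c^i\mid\eta)$. Therefore

$$p_0\ge\tfrac34,\qquad p_{i+l}\le\tfrac43\,4^{-l}p_i . \tag{10}$$

Fix a bounded $h$. Write $g(\theta)=E_\theta h$, $\varsigma(\theta)=\mathrm{sd}_\theta h$ and $K=(2/c)^n$. Proposition 1 gives

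$$|g(\theta)-g(\theta')|\le K\{\varsigma(\theta)+\varsigma(\theta')\}$$

in two cases: when both points lie in $B_0$, and when they lie in adjacent sets $B_i$ and share the same $\eta$.

Given $\theta\in B_j$, draw $\theta_i$ from $\pi(\cdot\mid\eta,B_i)$ for each $i<j$. By (10), these laws exist for almost every $\theta$. Independently draw $\theta_*$ from $\int\pi(\cdot\mid\eta',B_0)\,\pi(d\eta')$, a law bounded by $4\pi/3$. Sum along the path $\theta,\theta_{j-1},\dots,\theta_0,\theta_*$ and average. With $\bar\varsigma_i=E(\varsigma\mid\eta,B_i)$, this gives

$$|g(\theta)-Eg(\theta_*)|\le K\Big\{\varsigma(\theta)+2\sum_{l\ge1}1_{\{j\ge l\}}\bar\varsigma_{j-l}+E\varsigma(\theta_*)\Big\}.$$

By (10) and Jensen's inequality, the $l$th summand has squared $L^2(\pi)$ norm

$$E\sum_ip_{i+l}\,\bar\varsigma_i^{\,2}\le\tfrac43\,4^{-l}E\varsigma^2 .$$

Also $\{E\varsigma(\theta_*)\}^2\le\frac43E\varsigma^2$. Minkowski's inequality now gives

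$$\mathrm{var}(g)\le K^2(1+2\sqrt3)^2E\varsigma^2\le20K^2E\varsigma^2 .$$

By (3), $1-\rho_2\ge1/(1+20K^2)\ge1/(21K^2)$.

*Part (ii).* We adapt the classical argument that a Poincaré inequality forces exponential tails. Let $U=|\log(aN)|$. We have $E_\theta(aN)=n$ and $P_\theta(aN\le x)\le x$, so $E_\theta e^{U/2}\le n^{1/2}+2$.

For $K\ge1$ and $\epsilon\le1/4$, put $h=\min(N,K)^\epsilon$ and $h_0=\min(1/a,K)^\epsilon$. Then

$$|h-h_0|\le h_0(e^{\epsilon U}-1)\le4\epsilon h_0e^{U/4}.$$

Thus $\|h-h_0\|_2\le\omega\|h_0\|_2$, where $\omega=4\epsilon(n^{1/2}+2)^{1/2}$. Choose $\epsilon$ so that $\omega<1$ and $\omega^2/(1-\omega)^2\le(1-\rho_2)/2$. Since $\|h_0\|_2\le\|h\|_2/(1-\omega)$, equation (3) gives

$$(1-\rho_2)\,\mathrm{var}(h)\le E(\mathrm{var}_\theta h)\le\|h-h_0\|_2^2\le\tfrac12(1-\rho_2)Eh^2 .$$

So $Eh^2\le2(Eh)^2$. By the Paley–Zygmund inequality, $h\ge Eh/2$ with probability at least $1/8$. As $h\le N^\epsilon<\infty$, the mean $Eh$ stays bounded as $K\to\infty$. Hence so do $\|h\|_2$ and $\|h_0\|_2$, and $E(a^{-2\epsilon})<\infty$. ∎

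**Proof (of Theorem 5).**

*Uniform rates.* Let $T$ be the sufficient statistic of the normal family. Then $\nabla\log r_\theta=T-E_qT$, so (A1) and (A2) hold whenever $\Theta$ has compact closure in the natural parameter space. Also $\nabla\log a=E_pT-E_qT$, and substitution in (4) gives $I+J=\mathrm{cov}_q(T)/a$. Therefore

$$1-\rho_*=\inf_{\theta,\,v\ne0}\frac{a(\theta)\,\mathrm{var}_p(v^\top T)}{\mathrm{var}_q(v^\top T)} . \tag{11}$$

Put $Q=v^\top(T-E_pT)$. The measure $sq$ has mass $a$ and is dominated by $q$, so

$$a\,\mathrm{var}_p(v^\top T)=\int Q^2sq\ge\int_0^\infty2x\,\{a-\mathrm{pr}_q(|Q|\le x)\}_+\,dx . \tag{12}$$

In (i), take $|v|=1$. Then $\mathrm{pr}_q(|Q|\le x)\le2\Phi(x)-1$, so (12) is at least $\psi(a)$. Theorem 3 gives the rate $1-\psi(R)$. Whether or not $\Theta$ is bounded, we also obtain

$$I(\theta)\succeq\mu\,\mathrm{Id},\qquad\mu=\psi(R)/R\le1. \tag{13}$$

In (iii), $Q$ is a polynomial of degree at most two. Carbery and Wright (2001) show that $\mathrm{pr}_q\{|Q|\le x(E_qQ^2)^{1/2}\}\le Cx^{1/2}$ for a universal $C$. Daskalakis et al. (2018) used this inequality for truncated normal likelihoods in the same way. It bounds (12) below by $a^5E_qQ^2/(5C^4)$. Since $E_qQ^2\ge\mathrm{var}_q(v^\top T)$, we may take $c_1=1/(5C^4)$.

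*Entropy contraction.* Draw $\theta$ from $\pi$ and reveal the proposals one at a time. Let $W_t$ be the $t$th proposal if it is rejected, and a symbol $*$ if it is accepted. Then $N$ is the time of the $n$th symbol. Let $\mathcal F_t$ be generated by $W_1,\dots,W_{\min(t,N)}$, so that $\mathcal F_\infty$ is generated by $\mathcal Y$.

On $\{N>t\}$, suppose there have been $j\le\min(t,n)$ acceptances. The conditional density of $\theta$ is proportional to the prior times

$$a(\theta)^{-(n-j)}\prod_{i=1}^nq(x_i\mid\theta)\prod_{l\le t:\,W_l\ne*}q(W_l\mid\theta).$$

Since $\nabla^2\log a=I-\mathrm{Id}$, the negative logarithm of this expression has Hessian $(n-j)I+t\,\mathrm{Id}$. By (13), the conditional law is $\alpha_t$-strongly log-concave, where

$$\alpha_t=t+(n-t)_+\mu .$$

We use the following result (Chen et al., 2022; Klartag and Ordentlich, 2024, upper bound in Theorem 1.6). If $\theta$ has an $\alpha$-strongly log-concave law and $Y\mid\theta\sim\mathcal N(\theta,\mathrm{Id})$, then $\mathrm{Ent}\{E(g\mid Y)\}\le\mathrm{Ent}(g)/(1+\alpha)$ for $g(\theta)\ge0$. The variable $W_{t+1}$ is obtained from such a $Y$ by a randomization that does not involve $\theta$, so it obeys the same bound.

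Fix $g(\theta)$ bounded away from zero and infinity. Let $H_t$ be its conditional entropy given $\mathcal F_t$, and let $u_t=EH_t$. By bounded martingale convergence, $u_t$ decreases to $u_\infty=\mathrm{Ent}(g)-\mathrm{Ent}\{E(g\mid\mathcal Y)\}$. Applying the quoted result conditionally,

$$u_t-u_{t+1}\le\frac{E(H_t1_{\{N>t\}})}{1+\alpha_t}. \tag{14}$$

Let $L=\lfloor2n/R\rfloor$, so that $\alpha_L=L$. For $t<n$ we have $1+\alpha_t=\alpha_{t+1}+\mu\le(1+1/n)\alpha_{t+1}$. For $t\ge n$ we have $1+\alpha_t=\alpha_{t+1}$. Hence (14) gives

$$\frac{u_L}{u_0}\ge\prod_{t<L}\frac{\alpha_t}{1+\alpha_t}\ge\Big(1+\frac1n\Big)^{-n}\frac{\alpha_0}{\alpha_L}\ge\frac{n\mu}{eL}\ge\frac{\psi(R)}{2e}.$$

It remains to bound the entropy lost after time $L$. Let $\Gamma(x,y)=x\log(x/y)-x+y\ge0$ and $g_L=E(g\mid\mathcal F_L)$. The conditional entropy $H_t$ is the minimum over $y$ of $E\{\Gamma(g,y)\mid\mathcal F_t\}$. For $t\ge L$ it follows that

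$$E(H_t1_{\{N>t\}})\le E\{\Gamma(g,g_L)1_{\{N>t\}}\}.$$

Given $\theta$ and $\mathcal F_L$, the mean of $(N-L)_+$ is at most $n/R$. Summing (14) over $t\ge L$ therefore gives

$$u_L-u_\infty\le\frac{E\{\Gamma(g,g_L)(N-L)_+\}}{L+1}\le\frac{n\,u_L}{R(L+1)}\le\frac{u_L}2 .$$

Thus $u_\infty\ge\psi(R)u_0/(4e)$. Since $4e<11$, this is the stated contraction.

By (2), $\mathrm{KL}(P_\theta\,\|\,P_{\theta'})$ is $n/a(\theta)$ times the divergence between the two laws of $W_1$. The latter is at most $|\theta-\theta'|^2/2$. The bound on $\tau(\epsilon)$ now follows from (6).

*Sharpness of the rates.* Take $d=1$ and $s=1_{[-z,z]}$, with $2\Phi(z)-1=R'>R$. Let $\Theta=\{\theta:a(\theta)>R\}$, with a uniform prior. At $\theta=0$ the ratio in (11) equals $\psi(R')$. Theorem 3(ii) and the limit $R'\downarrow R$ prove the first claim in (ii).

For (iii), keep this $s$ and let $a_0=2\Phi(z)-1$. Let $\Theta$ be a ball around the standard normal parameter, small enough that $R\ge a_0/2$. With $v^\top T=y^2$, the ratio in (11) at the centre is at most $a_0z^4/2$. This is $O(R^5)$ as $z\to0$, and Theorem 3(ii) applies again.

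*Sharpness of the mixing time.* Return to the unknown-mean example, with data of mean zero. Write $\psi=\psi(R)$, which is below $1/12$ for $R\le1/2$. Choose $R'$ with $\psi(R')<3\psi/2$.

The function $\chi(\theta)=\int_{|y|>z}y\,\varphi(y-\theta)\,dy$ has $\chi(0)=0$ and $\chi'(0)=1-\psi(R')$. So for some positive $\theta_0\in\Theta$,

$$(1-3\psi/2)\theta\le\chi(\theta)\le(1-\psi)\theta\qquad(0\le\theta\le\theta_0).$$

Given $\mathcal Y$, the next state has law $\mathcal N(\sum_{y\in\mathcal Y}y/N,1/N)$ restricted to $\Theta$. Under $P_\theta$, the variable $\sum y-N\chi(\theta)$ has mean zero and variance $O(n)$, uniformly in $\theta$. Since $N\ge n$, Chebyshev's inequality puts the unrestricted normal draw within $n^{-1/3}$ of $\chi(\theta)$ with probability $1-O(n^{-1/3})$.

For large $n$ and $n^{-1/4}\le\theta\le\theta_0$, such a draw lies in $[(1-2\psi)\theta,\theta]\subset\Theta$. Restriction to $\Theta$ only increases the probability of this interval.

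Start at $\theta_0$ and let $m=\lfloor\log n/(10\psi)\rfloor$. Then $(1-2\psi)^m\ge e^{-2.4\psi m}\ge n^{-0.24}$. A union bound shows that the chain exceeds $n^{-1/4}$ at time $m$ with probability tending to one. But $\pi$ is symmetric and $n\mu$-strongly log-concave, so $\pi(\theta>n^{-1/4})\to0$. Hence $\Delta(m)\to2$, and $\tau(1)>m$ for large $n$. ∎

**Proof (of Corollary 6).** Under the uniform distribution, the statistics $G_j^\top Y_j$ have positive variance. They are uncorrelated, by invariance under sign changes of the columns. This gives (A1).

Let $\ell_j=\log\omega_j$, which is smooth and even with $\ell_j''>0$. Then $r_\kappa=q(1-e^{-\zeta})$, where

$$\zeta=\sum_j\int_{u_j}^1\kappa_j\ell_j'(\kappa_ju)\,du .$$

So $r_\kappa$ vanishes exactly when all $u_j=1$, a condition free of $\kappa$.

The ratio $x\ell_j''(x)/\ell_j'(x)$ tends to one at zero, and hence is bounded on bounded intervals. Differentiating the integrand gives $|\nabla\zeta|\le C\zeta$, uniformly in $Y$ and on compact subsets of $(0,\infty)^p$. Therefore

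$$|\nabla\log(1-e^{-\zeta})|\le C\zeta/(e^\zeta-1)\le C .$$

The gradient of $\log q$ is also bounded, so (A2) holds with $B$ constant. ∎

**Proof (of Corollary 7).**

*Condition (5).* Fix $\eta$. In mean square, $w(y)=\sum_j\xi_je_j(y)$, with independent standard normal $\xi_j$ and $\sum_je_j(y)^2\le b^2$. First suppose that the sum is finite. As functions of $\xi$, both $\log\sigma\{w(y)\}$ and $\log a$ are $b$-Lipschitz. So the log-likelihood $V$ has $|\nabla V|\le2nb$.

Run the Langevin diffusions with drifts $-\xi$ and $-\xi+\nabla V$ from the same point and with the same noise. They stay within distance $2nb$. In the limit this couples the prior and the posterior within that distance, as in Khudiakova et al. (2024). Let $F_0$ and $F$ be the prior and posterior distribution functions of $a$, and put $\lambda=2nb^2$. Then

$$F_0(te^{-\lambda})\le F(t)\le F_0(te^{\lambda}).$$

By Jensen's inequality, the prior mean of $1/a$ is at most $1+e^{b^2/2}$. Hence $F_0(t_0)\le1/2$ for $t_0=e^{-b^2/2}/4$. The Gaussian isoperimetric inequality gives $\Phi^{-1}\{F_0(te^{-2b})\}\le\Phi^{-1}\{F_0(t)\}-2$. Since $\Phi(x-2)\le e^{-2}\Phi(x)$ for $x\le0$, we get $F_0(te^{-2b})\le F_0(t)/4$ for $t\le t_0$. With $c'=t_0e^{-2\lambda-2b}$ and $t\le1$,

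$$F(c't)\le F_0(tt_0e^{-\lambda-2b})\le\tfrac14F_0(tt_0e^{-\lambda})\le\tfrac14F(t).$$

For an infinite sum, truncate after $K$ terms. The resulting acceptance probabilities $a_K$ and likelihoods converge in prior probability. The likelihoods are at most a constant times $a_K^{-n}$, which is bounded in $L^2$ by Jensen's inequality. They therefore converge in $L^1$, and the posterior laws of $a_K$ converge weakly to that of $a$. The portmanteau theorem gives $\pi(a<c't\mid\eta)\le\pi(a\le t\mid\eta)/4$. The stated $c$ is smaller than $c'$, so (5) holds.

*Failure of uniform ergodicity.* Let $\ell(w)=\int\log(1+e^w)g_0$, which is almost surely finite and at least $a$. Subtract from $w$ a multiple of the positive function $y\mapsto\mathrm{cov}\{w(y),w(0)\}$. This shift preserves null sets, by the Cameron–Martin theorem, and it sends $\ell$ to zero as the multiple grows. Hence $\pi(\ell<\epsilon)>0$ for every $\epsilon>0$, and $R=0$.

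We now use the consistency argument of Schwartz (1965). Let $y_1,\dots,y_L$ be independent draws from $g_0$, and consider the integral of $a^n\prod_j[1-\sigma\{w(y_j)\}]$ against $\pi$. Over $\{a>\epsilon\}$, its mean is at most $e^{-\epsilon L}$. Over $\{\ell<\epsilon/2\}$, it exceeds a positive constant times $e^{-3\epsilon L/4}$ with probability tending to one, by Jensen's inequality and the law of large numbers. So $p(a>\epsilon\mid\mathcal Y,X)\to0$ in probability as $L\to\infty$.

Under $P_\theta$, given $|\mathcal Y|=L$, the rejected points have density at most $(1-a)^{-L}$ with respect to $g_0^{\otimes L}$. As $a(\theta)\to0$, we have $L\to\infty$ in probability while $aL$ remains tight. It follows that $k(a>\epsilon\mid\theta)\to0$ as $a(\theta)\to0$, for every $\epsilon>0$. By induction the same holds for $k^m$. Thus $\Delta(m)\ge2\pi(a>\epsilon)$, and letting $\epsilon\to0$ completes the proof. ∎

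## References

Adams, R. P., Murray, I. and MacKay, D. J. C. (2009). Nonparametric Bayesian density modeling with Gaussian processes. arXiv:0912.4896.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

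Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *FOCS*.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39.

Gu, A., Shi, B. and Tian, K. (2026). Functional stochastic localization. arXiv:2602.03999.

Hoff, P. D. (2009). Simulation of the matrix Bingham–von Mises–Fisher distribution, with applications to multivariate and relational data. *J. Comput. Graph. Statist.* 18.

Kamatani, K. (2014). Local consistency of Markov chain Monte Carlo methods. *Ann. Inst. Statist. Math.* 66.

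Khudiakova, K. A., Maas, J. and Pedrotti, F. (2024). $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. Preprint.

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81.

Nishiyama, T. (2020). A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

*Posterior sampling in Gaussian mixture models beyond the clusterability threshold* (2026). arXiv:2612.29319.

Rao, V., Lin, L. and Dunson, D. B. (2016). Data augmentation for models based on rejection sampling. *Biometrika* 103, 319–335. arXiv:1406.6652.

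Rosenthal, J. S. (1993). Rates of convergence for data augmentation on finite sample spaces. *Ann. Appl. Probab.* 3, 819–839.

Sahu, S. K. and Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statist. Comput.* 9.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* 4.

Sudyanti, P. A. and Rao, V. (2018). Flexible mixture modeling on constrained spaces. arXiv:1809.09238.

Wang, G. (2020). On the theoretical properties of the exchange algorithm. arXiv:2005.09235.
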